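# Monte Carlo integration with an infinite sequence of overlapping samplers

Claude

*Autonomous unpublished manuscript*

**Summary.** In the model of Kong, McCullagh, Meng, Nicolae and Tan, the base-line measure is treated as unknown and the simulation error is obtained from the Fisher information. The supporting theory needs finitely many samplers, each used many times. Here the draws are independent, but each may come from a different sampler with its own unknown normalizing constant. Provided that no subsequence of the sampling densities tends to zero almost everywhere, we show that a non-trivial ratio of integrals is consistently estimable if and only if a cut condition holds. For such designs this answers a question that those authors left open. Maximum likelihood may be inconsistent, but a symmetrized estimator succeeds whenever any estimator does. Suppose further that the first sampler is everywhere positive and that the other densities are uniformly square integrable relative to it. Under the cut condition, square integrable expectations under that sampler are then estimated without bias and with asymptotically the Fisher variance, however slow the rate. If the relative densities are at most $M$ and the positive sampler supplies at least $2M/\varepsilon$ of the $n$ draws, a variance within a factor $1+\varepsilon$ of the Fisher variance costs $O(Mn/\varepsilon)$ function evaluations, whatever the number of samplers.

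*Keywords:* Biased sampling model; Bridge sampling; Consistency; Fisher information; Invariant measure; Normalizing constant; Permanent; Rao–Blackwellization

## 1. Normalizing constants and designs with many samplers

Let $\mu$ be a σ-finite measure on a measurable space $\Gamma$, and write $\mu(f)=\int f\,d\mu$. Let $q_1,q_2,\dots$ be known non-negative functions with $0<c_i=\mu(q_i)<\infty$. We observe independent draws

$$X_i\sim P_i,\qquad dP_i=q_i\,d\mu/c_i,$$

and wish to estimate ratios $\mu(f)/\mu(g)$ without using any knowledge of $\mu$ or of the constants $c_i$.

Kong *et al.* (2003) treated the case in which the sequence consists of $k$ functions, each repeated many times. Under the support and connectivity conditions of Vardi (1985), maximum likelihood is then consistent, and its asymptotic variance is given by the inverse Fisher information. In replying to the discussion, the authors asked which integrals can be estimated consistently from a given sequence of designs, and how the answer depends on a group action. They also noted that they had not examined their variance formula near the edge of that class.

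This paper addresses both points with no restriction on the number of samplers. Theorem 1 describes the estimable class under one overlap condition, which cannot be dropped. Theorem 2 shows, for uniformly square integrable designs with one positive sampler, that estimability alone makes the variance formula valid. Theorem 3 shows, for bounded densities and enough draws from the positive sampler, that this variance can be nearly attained in finite samples at a cost linear in $n$. The likelihood equations use $nk$ evaluations, which is $n^2$ when all the samplers differ.

For fixed $k$, the efficiency theory is due to Gill *et al.* (1988); see also Tan (2004). Micaletto (2026) gives finite sample bounds for maximum likelihood, under a condition requiring at least of order $k$ draws from every sampler. For infinite designs the closest work is that of Aldous and Pitman (1979) and Barber *et al.* (2024), which is discussed in Section 3.4.

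## 2. Illustration

Let $\Gamma=\{\alpha,\beta,z_1,z_2,\dots\}$, and let $\mu$ put mass $\rho$ at $\alpha$ and mass 1 at every other point. Take $q_{2j-1}$ and $q_{2j}$ to be the indicators of $\{\alpha,z_j\}$ and $\{\beta,z_j\}$. No sampler is repeated, and none covers both $\alpha$ and $\beta$. The target is $\rho=\mu\{\alpha\}/\mu\{\beta\}$.

Among the pairs $(X_{2j-1},X_{2j})$, let $N_+$ be of the form $(\alpha,z_j)$ and $N_-$ of the form $(z_j,\beta)$. Then $N_+/N_-\to\rho$. After taking the supremum over the mass at $z_j$, these two kinds of pair contribute the likelihood factors $\rho/(1+\sqrt\rho)^2$ and $1/(1+\sqrt\rho)^2$. The other pairs contribute 1. The maximum likelihood estimate is therefore $(N_+/N_-)^2$, which converges to $\rho^2$. This is the familiar inconsistency for matched pairs (Breslow, 1981).

Thus an estimable ratio can be missed by maximum likelihood. The general estimator of Section 3.2 reduces here to $N_+/N_-$ or $N_+/(N_-+1)$, depending on the first pair that contains $\beta$.

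## 3. Estimable ratios

### 3.1. Problem formulation

Choose a probability measure $\nu$ with the same null sets as $\mu$, and put $p_i=dP_i/d\nu$ and $b_i=\min(p_i,1)$. The *overlap condition* is

$$\delta=\inf_i\nu(b_i)>0. \tag{3.1}$$

It says exactly that no subsequence of $q_i/c_i$ tends to 0 almost everywhere, so it does not depend on $\nu$. It holds for finitely many samplers, for uniformly integrable densities, and in Section 2. The supports need not have a common part.

A measurable set $B$ is a *finite cut* if

$$\sum_i P_i(B)P_i(B^c)<\infty .$$

It *splits* a set $S$ if $S\cap B$ and $S\setminus B$ both have positive measure. We call $S$ *linked* if no finite cut splits it.

A *tilt* of $\mu$ is a measure $e^h\mu$ with $h$ bounded. Condition (3.1) and the linked sets are the same for all tilts. Since $\mu$ is regarded as unknown, we require an estimator to be consistent at least at every tilt.

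Write $\operatorname{var}_i$ and $\operatorname{cov}_i$ for moments under $P_i$. Kakutani (1948) proved that two infinite product measures with equivalent factors are equivalent if the Hellinger affinities $\gamma_i$ of the factors satisfy $\sum(1-\gamma_i)<\infty$. For a tilt, $1-\gamma_i^2=\operatorname{var}_i(e^{h/2})/P_i(e^h)$, which is at most a constant times $\operatorname{var}_i(h)$. Consequently

$$\sum_i\operatorname{var}_i(h)<\infty\ \Longrightarrow\ \mu\text{ and }e^h\mu\text{ give equivalent laws to }(X_1,X_2,\dots). \tag{3.2}$$

### 3.2. A symmetrized estimator

For $r\le n$ and integrable $\phi$, define the ratio of permanents

$$\tilde\mu_{n,r}(\phi)=\frac{\sum_\sigma\phi(X_{\sigma(r)})\prod_{i\ne r}q_i(X_{\sigma(i)})}{\sum_\sigma\prod_iq_i(X_{\sigma(i)})}, \tag{3.3}$$

where $\sigma$ ranges over permutations of $\{1,\dots,n\}$. The denominator is almost surely positive.

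Let $G$ be a bounded symmetric function of $n$ points that is 0 where the denominator is 0. Symmetrizing the joint density cancels the denominator, which gives

$$E\{G\,\tilde\mu_{n,r}(\phi)\}=\mu(\phi h)/c_r,\qquad h(x)=E\,G(x,X_I), \tag{3.4}$$

with $I=\{1,\dots,n\}\setminus\{r\}$. Let $T_A$ be the σ-field generated by symmetric functions of the draws indexed by $A$, and write $T_n$ when $A=\{1,\dots,n\}$. Equation (3.4) shows that

$$\tilde\mu_{n,r}(wq_r)=E\{w(X_r)\mid T_n\}. \tag{3.5}$$

To estimate $\rho=\mu(f)/\mu(g)$ with $g\ge0$, let $R$ be the first index for which $g(X_R)>0$, and set

$$\tilde\rho_n=\tilde\mu_{n,R}(f)/\tilde\mu_{n,R}(g).$$

If $R>n$, set $\tilde\rho_n=0$.

The conditional expectation (3.5) is not new. It is the weighted empirical distribution of Barber *et al.* (2024), and it underlies the infinite swapping method (Dupuis *et al.*, 2018; Roet *et al.*, 2022).

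### 3.3. The cut criterion

**Theorem 1.** *Assume (3.1). Let $f$ and $g\ge0$ be linearly independent in $L^1(\mu)$, and let $S=\{|f|+g>0\}$. The following statements are equivalent.*

*(a) Some sequence of estimators converges in probability to $\mu'(f)/\mu'(g)$ under every tilt $\mu'$ of $\mu$.*

*(b) The set $S$ is linked.*

*(c) The sequence $\tilde\rho_n$ has the property in (a).*

Linear independence only excludes the cases in which the ratio is undefined or known in advance. The proof uses two lemmas.

**Lemma 1.** *Under (3.1), a bounded $h$ with $\sum_i\operatorname{var}_i(h)<\infty$ is almost everywhere constant on each linked set.*

*Proof.* Let $a$ be a limit point of the bounded sequence $P_i(h)$. For $\varepsilon>0$,

$$\delta\le\nu(b_i)\le\nu(|h-a|\le\varepsilon)+P_i(|h-a|>\varepsilon),$$

and the last term tends to 0 along a subsequence. Hence $\nu(h=a)\ge\delta$, so there are only finitely many limit points. For any other $t$, the distance $|P_i(h)-t|$ is eventually bounded away from 0. By Chebyshev's inequality, $\{h>t\}$ is then a finite cut. None of these sets splits a linked set, which proves the claim. ∎

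The second lemma connects arbitrary symmetric statistics with the Fisher information.

**Lemma 2.** *Assume (3.1). Let $I$ be finite, let $G$ be a symmetric function of $|I|+1$ points with $|G|\le1$, and put $h(x)=E\,G(x,X_I)$. There is a function $h^*$ with $|h^*|\le1$ such that*

$$\sum_{i\in I}\operatorname{var}_i(h^*)\le12/\delta^2,\qquad\int(h-h^*)^2\sum_{i\in I}b_i\,d\nu\le28/\delta^2. \tag{3.6}$$

*Proof.* Define, at every point, the Hoeffding (1948) components

$$u_i(x;y)=E\{G(x,X_I)\mid X_i=y\}-h(x),$$
$$u_{ij}(x;y,z)=E\{G(x,X_I)\mid X_i=y,X_j=z\}-h(x)-u_i(x;y)-u_j(x;z),$$

by integrating out the remaining draws. Let $U_i$ and $U_{ij}$ be their second moments under $\nu\times P_i$ and $\nu\times P_i\times P_j$. For fixed $x$ the components are orthogonal, so

$$\sum_iU_i+\sum_{i<j}U_{ij}\le1.$$

Symmetry of $G$ gives, for $i\ne j$,

$$h(x)+u_i(x;y)=h(y)+u_i(y;x), \tag{3.7}$$

$$\begin{aligned}&h(x)+u_i(x;z)+u_j(x;y)+u_{ij}(x;z,y)\\&\qquad=h(y)+u_j(y;z)+u_i(y;x)+u_{ji}(y;z,x).\end{aligned} \tag{3.8}$$

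Put $m_i=\nu(b_ih)/\nu(b_i)$ and

$$\Delta_{ij}=\iint\{h(x)-h(y)\}^2b_i(x)b_j(y)\,d\nu(x)\,d\nu(y).$$

Equation (3.7) gives $\Delta_{ii}\le4U_i$. Since $\Delta_{ii}=2\nu(b_i)\,\nu\{b_i(h-m_i)^2\}$,

$$\sum_i\nu\{b_i(h-m_i)^2\}\le2/\delta. \tag{3.9}$$

Next let $s=\sum_{i\in I}p_i$ and $O_{ij}=\nu(p_ip_j/s)$, with $0/0=0$. By (3.8), $\{h(x)-h(y)\}^2$ is at most 6 times a sum of six squares. Integrate over $\nu^3$ with weight

$$b_i(x)\,b_j(y)\,p_i(z)p_j(z)/s(z),$$

and sum over $i\ne j$.

Use $b_i(x)b_j(y)\le p_j(y)$ and $\sum_jp_j/s\le1$. The three squares from the left side of (3.8) then contribute at most $\sum_iU_i$, $\sum_jU_j$ and $\sum_{i\ne j}U_{ij}$, whose total is at most 2. Interchanging $(i,x)$ and $(j,y)$ gives the same bound for the other three. Thus $\sum_{i\ne j}O_{ij}\Delta_{ij}\le24$.

By Jensen's inequality, $\Delta_{ij}\ge\delta^2(m_i-m_j)^2$. For $h^*=\sum_ip_im_i/s$ it follows that

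$$\sum_iP_i\{(h^*-m_i)^2\}=\tfrac12\sum_{i,j}O_{ij}(m_i-m_j)^2\le12/\delta^2 .$$

This proves the first inequality in (3.6). Together with (3.9) and $b_i\le p_i$, it proves the second. ∎

*Proof of Theorem 1.* Clearly (c) implies (a).

*(a) implies (b).* Let $B$ be a finite cut and $\mu'$ a tilt. By (3.2), $\mu'$ and $(1+1_B)\mu'$ give equivalent laws, so the estimators have the same limit under both. This forces

$$\mu'(f1_B)\,\mu'(g1_{B^c})=\mu'(g1_B)\,\mu'(f1_{B^c}).$$

The tilt can be chosen separately on $B$ and $B^c$, and every bounded function is a difference of two tilt densities. By bilinearity, the vectors $\int_Bu\,(f,g)\,d\mu$ and $\int_{B^c}v\,(f,g)\,d\mu$ are collinear for all bounded $u$ and $v$. If $B$ splits $S$, each family contains a non-zero vector, so both families lie on one line through the origin. Then $f$ and $g$ are linearly dependent, a contradiction.

*(b) implies (c).* The hypotheses are invariant under tilting, so we work at $\mu$.

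First, $\sum p_i=\infty$ almost everywhere on $S$. Otherwise some set $S\cap\{\sum p_i\le C\}$ has positive measure, and all its measurable subsets are finite cuts. As $S$ is linked, it must then be an atom, contrary to linear independence. Therefore $\sum b_i=\infty$ almost everywhere on $S$. Also $\sum P_i(g>0)=\infty$, so $R$ is almost surely finite.

Put $\phi=f-\rho g$ and fix $r$. Taking $G$ to be the sign of $\tilde\mu_{n,r}(\phi)$ in (3.4) gives

$$E|\tilde\mu_{n,r}(\phi)|=\mu(\phi h_n)/c_r,$$

with $h_n$ as in Lemma 2. By (3.6), $h_n-h_n^*\to0$ in $\nu$-measure on $S$. Hence $\mu\{\phi(h_n-h_n^*)\}\to0$.

Every subsequence of $h_n^*$ has a further subsequence converging weakly in $L^2(\nu)$ to a bounded limit $h$. The functions are uniformly bounded, so the convergence holds against every integrable function, and in particular weakly in each $L^2(P_i)$. Lower semicontinuity gives $\sum_{i\ne r}\operatorname{var}_i(h)\le12/\delta^2$. By Lemma 1, $h$ is constant on $S$, so $\mu(\phi h)=0$. We conclude that

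$$E|\tilde\mu_{n,r}(\phi)|\to0. \tag{3.10}$$

Finally let $Z=g(X_r)/q_r(X_r)$. By (3.5), $\tilde\mu_{n,r}(g)\ge E(Z\mid T_n)$. For $\eta>0$, Markov's inequality gives

$$\operatorname{pr}\{Z>0,\ E(Z\mid T_n)\le\eta^2\}\le\operatorname{pr}(0<Z\le\eta)+\eta .$$

Thus $1/\tilde\mu_{n,r}(g)$ is bounded in probability on $\{R=r\}$. On that event $\tilde\rho_n-\rho=\tilde\mu_{n,r}(\phi)/\tilde\mu_{n,r}(g)\to0$ in probability. Since $R$ is finite, (c) follows. ∎

### 3.4. The role of overlap

Theorem 1 is false without (3.1). Let $\mu$ be Lebesgue measure on $\Gamma=[0,1]$. At stage $l=1,2,\dots$, take one uniform draw from each interval $[j2^{-l},(j+2)2^{-l}]$ in $\Gamma$.

Suppose that $0<\mu(B)<1$. By Lebesgue's density theorem, every sufficiently late stage has an interval with $P_i(B)<1/4$ and another with $P_i(B)>3/4$. The values for neighbouring intervals differ by at most $1/2$, so one lies in $[1/4,3/4]$. Hence $\Gamma$ is linked.

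However, $h(x)=(x-1/2)_+$ has $\sum\operatorname{var}_i(h)\le\sum_l2^l4^{-l}<\infty$. By (3.2), the ratio $\mu([1/2,1])/\mu(\Gamma)$ is not consistently estimable. Inserting uniform draws from $[0,1/2]$ changes neither conclusion, so (3.1) cannot be replaced by any prescribed slow decay of $\nu(b_i)$.

The cut condition goes back to Aldous and Pitman (1979), who studied triviality of the exchangeable σ-field. They proved it necessary, proved it sufficient on finite spaces, and gave a stronger sufficient condition on general spaces. For strictly positive $q_i$, Barber *et al.* (2024) obtained corresponding results for the convergence of (3.5) to $P_r(w)$, and left the sufficiency of the cut condition on infinite spaces open. Under (3.1), the argument for (3.10) gives sufficiency on any measurable space. The convergence is almost sure because (3.5) is a reverse martingale. Theorem 1 also treats individual ratios, vanishing weights and all possible estimators.

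### 3.5. Group invariant submodels

Let a finite group act measurably on $\Gamma$ and preserve $\mu$, and let a bar denote the group average. Suppose that the $\bar q_i$ satisfy (3.1), and that $\bar f$ and $\bar g\ge0$ are linearly independent. Then $\mu(f)/\mu(g)$ is consistently estimable over the invariant tilts if and only if no *invariant* finite cut splits $\{|\bar f|+\bar g>0\}$.

For sufficiency, apply Theorem 1 on the σ-field of invariant sets, where $P_i$ has density $\bar q_i/c_i$. The estimator is $\tilde\rho_n$ with every function replaced by its average. For necessity, repeat the first part of the proof with invariant sets and tilts. This covers estimators that use more than the orbits of the draws, because (3.2) concerns the full sequence.

## 4. Asymptotic variance

### 4.1. Fisher information

From now on $q_1>0$ everywhere and $\nu=P_1$. For an integrand $f$ with $w=f/q_1\in L^2(\nu)$, the target is $\psi=\mu(f)/c_1=\nu(w)$. For a finite index set $A$ containing 1, define

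$$F_A(w)=E\{w(X_1)\mid T_A\},\qquad\mathcal I_A(h)=\sum_{i\in A}\operatorname{var}_i(h),$$

$$V_A(w)=\sup\{\operatorname{cov}_1(w,h)^2:\ h\text{ bounded},\ \mathcal I_A(h)\le1\}. \tag{4.1}$$

We use the subscript $n$ when $A=\{1,\dots,n\}$, and put $s_n=p_1+\dots+p_n$.

The estimator $F_n=\tilde\mu_{n,1}(f)$ is unbiased, and equals $\tilde\rho_n$ for $g=q_1$. The quadratic form $\mathcal I_n$ is the Fisher information of Kong *et al.* (2003, section 4.1). Thus $V_n$ is their variance formula on the scale of $\psi$. It is also the Cramér–Rao bound over the families $e^{\theta h}\mu$.

If $\Gamma$ is not linked and (3.1) holds, Theorem 1 shows that $\psi$ is not consistently estimable for any non-constant $w$. The next result covers the other case.

**Theorem 2.** *Suppose that $q_1>0$, that the functions $p_i^2$ are uniformly integrable under $\nu=P_1$, and that $\Gamma$ is linked. Let $w\in L^2(\nu)$ be non-constant.*

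*(a) We have $V_n(w)\to0$. There is a sequence $\varepsilon_n\to0$, not depending on $w$, such that*

$$V_n(w)\le\operatorname{var}\{F_n(w)\}\le(1+\varepsilon_n)V_n(w).$$

*(b) The variable $(F_n-\psi)/V_n^{1/2}$ is asymptotically standard normal if, for every $\varepsilon>0$,*

$$V_n^{-1}\int\frac{(w-\psi)^2}{s_n}\,1\{|w-\psi|>\varepsilon s_nV_n^{1/2}\}\,d\nu\to0. \tag{4.2}$$

*(c) If also $q_2=q_1$, then*

$$\tilde V_n=F_n^2-E\{w(X_1)w(X_2)\mid T_n\}$$

*is unbiased for $\operatorname{var}(F_n)$. Under (4.2), $\tilde V_n/V_n\to1$ in $L^1$.*

The last conditional expectation is a statistic: it is (3.3) with $f$ in place of both $q_1$ and $q_2$ in the numerator. No rate of convergence is assumed. For example, on a two-point space $V_n=\operatorname{var}_1(w)^2/\sum_{i\le n}\operatorname{var}_i(w)$, which can decrease arbitrarily slowly.

### 4.2. A finite sample inequality

In this subsection we assume only that $K=\sup_i\nu(p_i^2)<\infty$. If $\nu(h)=0$ then $P_i(h)^2\le K\operatorname{var}_1(h)$. On such functions, $\mathcal I_A^{1/2}$ is therefore equivalent to the norm of $L^2(\sum_AP_i)$. The Riesz theorem gives an $h$ such that $\sum_A\operatorname{cov}_i(h,u)=\operatorname{cov}_1(w,u)$ for all $u$ in that space. Put

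$$e_i=h-P_i(h),\qquad Y_i=e_i(X_i),\qquad\sigma_i^2=E(Y_i^2),\qquad H=\sum_{i\in A}Y_i .$$

Since bounded functions are dense,

$$w-\psi=\sum_{i\in A}p_ie_i\quad\text{almost everywhere},\qquad\sum_{i\in A}\sigma_i^2=V_A(w). \tag{4.3}$$

Weighting by $p_i(X_1)$ gives $(X_1,X_i)$ the exchangeable law $P_i\times P_i$. For bounded $G$ symmetric in these two draws, it follows that

$$E\{p_i(X_1)e_i(X_1)G\}=E\{Y_i\,p_i(X_1)G\}. \tag{4.4}$$

**Lemma 3.** *For each $i\in A\setminus\{1\}$, choose $A_i\subset A\setminus\{i\}$ containing 1, with at most $l$ distinct sets chosen in all. Put $L_i=F_{A_i}(p_i)$. Then*

$$\operatorname{var}(F_A)-V_A=E(F_A-\psi-H)^2\le l\,\max_i\operatorname{var}(L_i)\,V_A .$$

*Proof.* The statistic $H$ is symmetric, so $\operatorname{cov}(F_A,H)=\operatorname{cov}_1(w,h)=V_A=\operatorname{var}(H)$. This proves the equality.

If $G$ is symmetric in all the draws in $A$, then $Y_iG$ is symmetric in those in $A_i$. By independence, $p_i(X_1)$ on the right side of (4.4) may be replaced by $L_i$. Summing and using (4.3) gives

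$$F_A-\psi-H=E\Big\{\sum_{i\ne1}Y_i(L_i-1)\ \Big|\ T_A\Big\}.$$

Terms with the same set $A_i$ are orthogonal, because $Y_i$ is centred and independent of the other factors in their product. The $i$th term has second moment $\sigma_i^2\operatorname{var}(L_i)$. The Cauchy–Schwarz inequality over the $l$ groups completes the proof. ∎

In particular, taking every $A_i=\{1\}$ gives

$$\operatorname{var}\{F_A(w)\}\le KV_A(w). \tag{4.5}$$

### 4.3. Passage to the limit

**Lemma 4.** *Under the conditions of Theorem 2, fix $N\ge1$ and let $A(n)=\{1\}\cup\{N+1,\dots,n\}$. Then $V_{A(n)}(u)\to0$, uniformly over any family of functions $u$ whose squares are uniformly $\nu$-integrable.*

*Proof.* Jensen's inequality gives $\nu(b_i)\ge P_i\{1/(1+p_i)\}\ge1/(1+K)$, so (3.1) holds. Let $\nu(h_n)=0$ and $\mathcal I_{A(n)}(h_n)\le1$. Then $\nu(h_n^2)\le1$, so

$$|\nu(uh_n)|\le C\,\nu(|h_n|)+\{\nu(u^21_{|u|>C})\}^{1/2}.$$

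It is therefore enough to show that $h_n\to0$ in $L^1(\nu)$.

Both $\tanh h_n$ and $\tanh^2h_n$ are 1-Lipschitz functions of $h_n$, so their information is at most 1. From any subsequence, extract one along which both converge weakly. By lower semicontinuity and Lemma 1, the limits are constants, say $a$ and $a'$. Hence $\operatorname{var}_i(\tanh h_n)\to a'-a^2$ for every $i$. The sum over $A(n)$ is bounded, so $a'=a^2$.

Thus $\tanh h_n\to a$ in $L^2(\nu)$. Since $h_n$ is bounded in $L^2(\nu)$, it converges in $L^1(\nu)$ to a finite constant, which must be 0. ∎

*Proof of Theorem 2.*

(a) Lemma 4 gives $V_n(w)\to0$. Fix $0<\eta<1$. By Lemma 4 and (4.5), there are disjoint finite blocks $B_1,\dots,B_4\subset\{3,4,\dots\}$ such that

$$\operatorname{var}\{F_{\{1\}\cup B_l}(p_i)\}\le\eta\qquad\text{for all }i\text{ and }l. \tag{4.6}$$

Each index avoids $B_1$ or $B_2$. Once $n$ exceeds the indices in the blocks, Lemma 3 gives

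$$\operatorname{var}(F_n)-V_n=E(F_n-\psi-H)^2\le2\eta V_n \tag{4.7}$$

for every $w$. As $\eta$ is arbitrary, (a) follows.

(b) By (4.3),

$$e_i=\frac{w-\psi}{s_n}+\sum_j\frac{p_j}{s_n}\{P_j(h)-P_i(h)\}.$$

Moreover,

$$|P_j(h)-P_1(h)|=|\operatorname{cov}_1(p_j,h)|\le\{V_n(p_j)V_n(w)\}^{1/2},$$

and $\sup_jV_n(p_j)\to0$ by Lemma 4. So $e_i=(w-\psi)/s_n+o(V_n^{1/2})$, uniformly in $i$ and almost everywhere on $\Gamma$.

For large $n$, the sum $\sum_iE(Y_i^2;\,|Y_i|>2\varepsilon V_n^{1/2})$ is consequently at most four times the integral in (4.2). This verifies Lindeberg's condition for $H$, and (4.7) completes the proof. We record two standard consequences of Lindeberg's condition:

$$\max_i\sigma_i^2=o(V_n),\qquad E\Big|\sum_iY_i^2-V_n\Big|=o(V_n). \tag{4.8}$$

(c) Unbiasedness follows from $E\{w(X_1)w(X_2)\}=\psi^2$. Adding a constant to $w$ leaves $\tilde V_n$ unchanged, so assume that $\psi=0$. It suffices to show that

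$$E\{w(X_1)w(X_2)G\}=E\{(F_n^2-V_n)G\}+o(V_n), \tag{4.9}$$

uniformly over symmetric $G$ with $|G|\le1$, since $G$ may then be taken as the sign of $\tilde V_n-V_n$.

*The first two draws.* By (4.3), $w=2e_1+\sum_{i\ge3}p_ie_i$. Deleting one of the first two draws reduces the information by at most a half. Conditioning on $X_1$ and $T_{\{2,\dots,n\}}$, and using (4.5), we obtain

$$|E\{e_1(X_1)w(X_2)G\}|\le\sigma_1(2KV_n)^{1/2}=o(V_n).$$

Also $|E\{e_1(X_1)e_1(X_2)G\}|\le\sigma_1^2=o(V_n)$. Up to $o(V_n)$, the left side of (4.9) is therefore $\sum_{i,j\ge3}J_{ij}$, where

$$J_{ij}=J_{ji}=E\{(p_ie_i)(X_1)\,(p_je_j)(X_2)\,G\}.$$

*Off-diagonal terms.* For $i<j$, choose two of the four blocks, $B$ and $B'$, that avoid both indices. Applying the exchange (4.4) to the pairs $(1,i)$ and $(2,j)$ gives $J_{ij}=E(Y_iY_jL_{ij}G)$, where

$$L_{ij}=E\{p_i(X_1)\mid T_{\{1\}\cup B}\}\;E\{p_j(X_2)\mid T_{\{2\}\cup B'}\}.$$

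The factors are independent with mean 1, so $\operatorname{var}(L_{ij})\le3\eta$ by (4.6). Within each of the six choices of blocks, the terms $Y_iY_j(L_{ij}-1)$ are orthogonal. Their sum over $i<j$ thus has second moment at most $9\eta V_n^2$. With $U=\sum_{i\ne j;\ i,j\ge3}Y_iY_j$, we have

$$\Big|\sum_{i\ne j}J_{ij}-E(UG)\Big|\le6\eta^{1/2}V_n .$$

By (4.7) and (4.8), $E|U-F_n^2+V_n|=o(V_n)$.

*Diagonal terms.* Split $J_{ii}$ according to whether $p_i(X_1)>C$. Since $P_i(p_i>C)\le K/C$, that part is at most $\sigma_i^2(K/C)^{1/2}$ in modulus. After exchanging $X_2$ and $X_i$, the other part is $E(Y_iZ_iG)$, where

$$Z_i=(p_ie_i1_{p_i\le C})(X_1)\,p_i(X_2),\qquad E(Z_i^2)\le CK\sigma_i^2 .$$

The variables $Y_iZ_i$ are orthogonal, so these parts total at most $(CK\sum\sigma_i^4)^{1/2}=o(V_n)$ in modulus.

Letting $n\to\infty$, and then $C\to\infty$ and $\eta\to0$, proves (4.9). ∎

### 4.4. Finitely many samplers

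The classical setting has $k$ samplers $q_{(1)},\dots,q_{(k)}$, used in positive limiting proportions, whose supports cover $\Gamma$ and form a connected graph. Prefix two draws from the sampler $q_1=\sum_rq_{(r)}$. Then the $p_i$ are bounded and $\Gamma$ is linked. Connectivity bounds $\operatorname{var}_1(h)$ by a constant times the sum of the $k$ sampler variances, so $nV_n$ has its classical limit. Both $s_n$ and $1/V_n$ are of order $n$, so (4.2) holds for every non-constant $w\in L^2(\nu)$. Theorem 2 therefore reproduces the classical limit law, with a consistent variance estimate.

The two extra draws can be made from the given samplers by the argument behind the Markov chain tree theorem. Choose a root uniformly from $\{1,\dots,k\}$. For each other $r$, draw $x$ from sampler $r$ and point an arrow at $s$ with probability $q_{(s)}(x)/q_1(x)$. Repeat the whole experiment until the arrows form a tree directed towards the root. An arrow from $r$ to $s$ has probability $\mu(q_{(r)}q_{(s)}/q_1)/c_{(r)}$, and the numerator is symmetric. The accepted root is thus $r$ with probability proportional to $c_{(r)}$, and a fresh draw from it has law $\nu$. The expected cost is finite and does not depend on $n$.

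## 5. Computation by exchange of labels

Permanents are expensive to evaluate, but for bounded densities they can be avoided. Suppose that $q_1=\dots=q_m>0$, where $1\le m<n$, and start with $X_i$ in position $i$. At each step choose $a\le m$ and $i>m$ uniformly. If these positions hold $x$ and $y$ respectively, exchange the two points with probability

$$\frac{q_1(y)q_i(x)}{q_1(y)q_i(x)+q_1(x)q_i(y)}.$$

Record the mean of $w$ over the first $m$ positions, initially and after each of $t$ steps. Let $F^{(t)}$ be the average of the $t+1$ records. Apart from evaluating $f$ and $q_1$ at the draws, this takes at most $2t$ function evaluations.

**Theorem 3.** *Suppose that $q_1=\dots=q_m>0$ and that $p_i\le M$ for $i\le n$. For every $w\in L^2(\nu)$ and $t\ge1$, the estimator $F^{(t)}$ is unbiased for $\psi$, and*

$$V_n(w)\le\operatorname{var}(F^{(t)})\le\Big(1+\frac{M-1}{m}+\frac{12Mn}{t}\Big)V_n(w).$$

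The factor is at most $1+\varepsilon$ if $m\ge2M/\varepsilon$ and $t\ge24Mn/\varepsilon$. The number of distinct samplers does not enter, and no mixing condition is needed.

*Proof.* Work in $L^2(P_1\times\dots\times P_n)$. Let $E_{ai}$ be the orthogonal projection onto functions symmetric in positions $a$ and $i$, and put $d=m(n-m)$. The transition operator is $\Pi=d^{-1}\sum_{a,i}E_{ai}$. It is self-adjoint, with spectrum in $[0,1]$.

The chain starts in its stationary law and preserves the unordered sample. Hence $E(F^{(t)}\mid T_n)=F_n$, which gives unbiasedness and, by Lemma 3, the lower bound.

Let $W=m^{-1}\sum_{a\le m}w(X_a)-\psi$. The variance of $F^{(t)}$ is the integral of $\kappa(\lambda)=E(\lambda^D)$ against the spectral measure of $W$. Here $D$ is the distance between two independent uniform points of $\{0,\dots,t\}$. With $\tau=t+1$,

$$\operatorname{pr}(D=j)\le2/\tau,\qquad E(D)\ge t/3,\qquad1-\lambda^j\ge(j/\tau)(1-\lambda^\tau)\quad(0\le j\le t).$$

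It follows that

$$1-\kappa(\lambda)\ge\frac{t}{3\tau}(1-\lambda^\tau)\ge\frac t6(1-\lambda)\kappa(\lambda).$$

Setting $G=\{1+(t/6)(1-\Pi)\}^{-1}W$, we obtain

$$\operatorname{var}(F^{(t)})\le v:=\langle W,G\rangle=\|G\|^2+\frac{t}{6d}\sum_{a,i}\|G-E_{ai}G\|^2. \tag{5.1}$$

By (4.3), $W=W_0+m^{-1}\sum_{a,i}D_{ai}$, where

$$W_0=\sum_{a\le m}Y_a+\sum_{i>m}Y_i\,m^{-1}\sum_{a\le m}p_i(X_a),\qquad D_{ai}=p_i(X_a)\{h(X_a)-h(X_i)\}.$$

The $n$ terms of $W_0$ are orthogonal and $\operatorname{var}_1(p_i)\le M-1$. Hence $\|W_0\|^2\le\{1+(M-1)/m\}V_n$.

The product of $D_{ai}$ and the joint density is antisymmetric in positions $a$ and $i$, so $E_{ai}D_{ai}=0$. Also $\|D_{ai}\|^2\le2M\sigma_i^2$. By (5.1) and the Cauchy–Schwarz inequality,

$$v=\langle W_0,G\rangle+\frac1m\sum_{a,i}\langle D_{ai},G-E_{ai}G\rangle\le v^{1/2}\Big(\|W_0\|^2+\frac{6d}{tm^2}\sum_{a,i}\|D_{ai}\|^2\Big)^{1/2}.$$

Since $\sum_{a,i}\|D_{ai}\|^2\le2MmV_n$ and $d\le mn$, the upper bound follows. ∎

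The exchanges are those of parallel tempering (Geyer, 1991), and Zhang *et al.* (2015) used exchanges of stored draws to solve the likelihood equations. The use of the resolvent to bound a time average follows Kipnis and Varadhan (1986). What Theorem 3 adds is the comparison with the Fisher variance at a fixed sample size and a fixed number of exchanges.

## 6. Conclusions

For independent draws satisfying (3.1), the estimable ratios are determined by the finite cuts of the design, or by the invariant finite cuts in a group submodel. Repeated use of a sampler is unnecessary, although maximum likelihood may have to be abandoned. With one positive sampler and uniformly square integrable densities, the Fisher variance is attained for square integrable expectations whenever they can be estimated consistently at all. With bounded densities and enough draws from that sampler, it is nearly attained at linear cost.

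Two cases remain outside these results. When (3.1) fails, the cut condition is still necessary but no longer sufficient, and we have not found a replacement. The proofs also rely on independence, so they do not cover the Markov chain model of Kong *et al.* (2003).

## References

Aldous, D. and Pitman, J. (1979) On the zero-one law for exchangeable events. *Ann. Probab.*, **7**, 704–723.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2024) De Finetti's theorem and related results for infinite weighted exchangeable sequences. *Bernoulli*, **30**, 3004–3028.

Breslow, N. (1981) Odds ratio estimators when the data are sparse. *Biometrika*, **68**, 73–84.

Dupuis, P., Wu, G.-J. and Snarski, M. (2018) Infinite swapping using IID samples. *Preprint*, arXiv:1811.01406.

Geyer, C. J. (1991) Markov chain Monte Carlo maximum likelihood. In *Computing Science and Statistics: Proc. 23rd Symp. Interface*, pp. 156–163.

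Gill, R., Vardi, Y. and Wellner, J. (1988) Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.*, **16**, 1069–1112.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

Kakutani, S. (1948) On equivalence of infinite product measures. *Ann. Math.*, **49**, 214–224.

Kipnis, C. and Varadhan, S. R. S. (1986) Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communs Math. Phys.*, **104**, 1–19.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003) A theory of statistical models for Monte Carlo integration (with discussion). *J. R. Statist. Soc.* B, **65**, 585–618.

Micaletto, G. (2026) Finite-sample bounds for estimating normalizing constants by classification. *Preprint*, arXiv:2610.17403.

Roet, S., Zhang, D. T. and van Erp, T. S. (2022) Exchanging replicas with unequal cost, infinitely and permanently. *Preprint*, arXiv:2205.12663.

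Tan, Z. (2004) On a likelihood approach for Monte Carlo integration. *J. Am. Statist. Ass.*, **99**, 1027–1036.

Vardi, Y. (1985) Empirical distributions in selection bias models. *Ann. Statist.*, **13**, 178–203.

Zhang, B. W., Xia, J., Tan, Z. and Levy, R. M. (2015) A stochastic solution to the unbinned WHAM equations. *J. Phys. Chem. Lett.*, **6**, 3834–3840.
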